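# One Nominal Makes Propositional Dynamic Logic with $r^\#s^\#$ Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional Dynamic Logic, or $\mathcal{ALC}_{\mathsf{reg}}$, remains decidable when the language $r^\#s^\# := \{r^ns^n \mid n\in\mathbb N\}$ is admitted as a path expression. Bednarczyk showed that adding nominals makes concept satisfiability undecidable. His reduction gives $\Sigma^0_1$-hardness and uses an unbounded number of nominals.

We prove that the problem is $\Sigma^1_1$-complete. Hardness holds for concepts with one occurrence of one nominal, one occurrence of $r^*$, and no further path expressions except $r$, $s$ and $r^\#s^\#$. Finite satisfiability of such concepts is $\Sigma^0_1$-complete. Without the star, concept satisfiability (with no TBox) is decidable for any number of nominals. We also show that undecidability is not specific to $r^\#s^\#$. For every non-regular deterministic context-free language over role names, some left quotient of the language or of its complement makes $\mathcal{ALC}_{\mathsf{reg}}$ with five nominals undecidable.

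## 1. Introduction

Ontologies over graph-structured data often have to name particular objects and to describe paths of unbounded length. Description logics [BHLS17] meet the first need with *nominals* and the second with *path expressions*. Adding regular path expressions to $\mathcal{ALC}$ gives $\mathcal{ALC}_{\mathsf{reg}}$, which is Propositional Dynamic Logic (PDL) [FL79] in different notation. Its extension with nominals, $\mathcal{ALCO}_{\mathsf{reg}}$, is decidable [CEO09].

Non-regular path expressions are more delicate. Harel, Pnueli and Stavi [HPS83] proved that PDL with context-free programs is highly undecidable, while Koren and Pnueli [KP83] found that $r^\#s^\#$ can be added safely. Löding, Lutz and Serre [LLS07] extended decidability to the logic $\mathcal{ALC}_{\mathsf{vpl}}$, which admits all visibly-pushdown languages [AM09] over a common partition of the alphabet. With two visible stacks, satisfiability is $\Sigma^1_1$-complete [GN07].

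Bednarczyk [Bed24] studied how these languages interact with description-logic features. His main theorem states that concept satisfiability for $\mathcal{ALCO}_{\mathsf{vpl}}$ is undecidable, already with the languages
$$r,\ s,\ r^+,\ s^+,\ r^*,\ s^*,\ (r+s)^*,\ (r+s)^+,\ r^\#s^\#.$$
To our knowledge, this is the strongest result so far on nominals in this setting.

**Motivation and contribution.** The reduction in [Bed24] tiles a finite rectangle and uses $2|T|+7$ nominals for a tile set $T$. It does not say how undecidable the logic is, whether one nominal is harmless, or whether a different family of non-regular languages would behave better. We address these three questions.

Section 3 proves that concept satisfiability is $\Sigma^1_1$-complete, and that hardness needs only one occurrence of a nominal and one of $r^*$, besides $r$, $s$ and $r^\#s^\#$ (Theorem 3.9). In particular, the satisfiable concepts do not form an arithmetical set. For the same concepts, finite satisfiability is $\Sigma^0_1$-complete.

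Section 4 considers classes of deterministic context-free languages over role names that are closed under complement and left quotients. Such a class can be added to $\mathcal{ALCO}_{\mathsf{reg}}$ without losing decidability only if all its members are regular (Theorem 4.5).

Section 5 proves that concept satisfiability for $\mathcal{ALCO}$ with $r^\#s^\#$ alone is decidable (Theorem 5.2). Together with [LLS07] and [CEO09], this shows that our undecidability result for concept satisfiability needs each of its three ingredients: the nominal, the non-regular language and the star.

We take from [Bed24] the idea of measuring distances against a path that hangs from a nominal. There, the path stores a single number. Here it stores arbitrary sets of numbers, and $r^\#s^\#$ computes their differences.

## 2. Preliminaries

We use standard description-logic notation [BHLS17]. We let $0\in\mathbb N$ and $\mathbb Z_n:=\{0,\dots,n-1\}$. Hardness refers to computable many-one reductions.

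**Logics.** Let $L$ be a language over finitely many role names and tests $A?$, where $A$ ranges over concept names. An element $d$ *$L$-reaches* $e$ if some path from $d$ to $e$ spells a word of $L$. A test $A?$ stays at the current element and requires it to be in $A$. The concept $\exists L.C$ holds at the elements that $L$-reach an element of $C$, and $\forall L.C:=\neg\exists L.\neg C$. For a word $u$ of role names, $\exists u.C$ and $\forall u.C$ abbreviate nested $\mathcal{ALC}$ restrictions. A nominal $\{o\}$ denotes $\{o^{\mathcal I}\}$.

The logics $\mathcal{ALCO}_{\mathsf{reg}}$ and $\mathcal{ALCO}_{\mathsf{vpl}}$ have nominals and admit, respectively, all regular languages and all visibly-pushdown languages over a fixed partition. In that partition $r$ is a call and $s$ is a return. We write $\mathcal{ALCO}[L]$ and $\mathcal{ALCO}_{\mathsf{reg}}[L]$ for the extensions of $\mathcal{ALCO}$ and $\mathcal{ALCO}_{\mathsf{reg}}$ by one language $L$.

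A concept is *(finitely) satisfiable w.r.t.* a TBox $\mathcal T$ if it is non-empty in some (finite) model of $\mathcal T$. *Concept satisfiability* is the case $\mathcal T=\emptyset$. Satisfiability w.r.t. TBoxes is decidable for $\mathcal{ALCO}_{\mathsf{reg}}$ [CEO09].

Let $C_{\mathcal T}$ be the conjunction of $\neg C\sqcup D$ over all $C\sqsubseteq D$ in $\mathcal T$, and let $\mathrm{Root}$ be a concept name.

**Observation 2.1.** *Suppose that $\mathcal T$ uses only role names from a finite set $\Sigma$, and that nominals occur only positively in $C_{\mathcal T}$. Then $\mathrm{Root}$ is (finitely) satisfiable w.r.t. $\mathcal T$ iff $\mathrm{Root}\sqcap\forall\Sigma^*.C_{\mathcal T}$ is (finitely) satisfiable.*

*Proof.* The "only if" direction is immediate. For the converse, restrict a model to the elements $\Sigma^*$-reachable from a witness. An individual name whose value was removed may be reinterpreted arbitrarily, by positivity. ∎

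**Lemma 2.2.** *For $\mathcal{ALCO}$ with context-free path expressions, concept satisfiability is in $\Sigma^1_1$ and finite concept satisfiability is in $\Sigma^0_1$.*

*Proof.* In a model of $C$, take an element of $C$ and all named elements. Close this set under adding one witnessing path for each element and each existential subconcept that it satisfies. The result is countable, and by structural induction the restriction to it preserves all subconcepts of $C$. So $C$ is satisfiable iff there are sets of numbers that code an interpretation and the extensions of all subconcepts, obey the semantic clauses, and make $C$ non-empty. These conditions are arithmetical in the sets, so the statement is $\Sigma^1_1$.

Finite interpretations can be enumerated. Evaluating $\exists L.C$ in one of them amounts to testing intersections of $L$ with regular languages for emptiness, which is decidable. ∎

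**Tilings.** A *tiling system* $\mathcal D=(T,H,V)$ consists of a finite set $T$ and relations $H,V\subseteq T^2$. A *tiling* is a map $\tau:\mathbb N^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. It is *$t_*$-recurring* if $\tau(i,0)=t_*$ for infinitely many $i$. It is *periodic* if, for some $k\ge2$, we have $\tau(i+k,j)=\tau(i,j)=\tau(i,j+k)$ for all $i,j$.

Given $\mathcal D$ and $t_*$, the existence of a $t_*$-recurring tiling is $\Sigma^1_1$-complete [Har85]. The existence of a periodic tiling is $\Sigma^0_1$-complete [GK72, Jea10].

**Languages that compare numbers.** Let $\Sigma$ be a finite set of role names. A language $L\subseteq\Sigma^*$ *tests equality* if there are non-empty words $x,w,y,z$ over $\Sigma$ such that, for all $m,n\in\mathbb N$,
$$x^mwy^nz\in L\iff m=n .$$
It *tests order* if the same holds with $m\le n$ in place of $m=n$.

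For example, $r^\#s^\#$ tests equality, with $x=w=r$ and $y=z=s$. So does the Dyck language with brackets $r,s$. The language $\{r^ms^n\mid m<n\}$ tests order, with $x=w=r$, $y=s$ and $z=ss$.

**Blueprints.** Both of our reductions control the shape of models in the same way. Fix non-empty words $x,w,y,z$ over $\Sigma$. A *blueprint* is a finite directed graph $G$ with three kinds of vertices, called *spine*, *ruler* and *tip* vertices, and four kinds of edges:

| kind of edge | from | to | label |
|---|---|---|---|
| spine edge | spine | spine | $x$ |
| exit edge | spine | ruler | $w$ |
| ruler edge | ruler | ruler | $y$ |
| tip edge | ruler | tip | $z$ |

Obtain $G'$ by subdividing each edge into a path that spells its label letter by letter. Take a concept name $S_v$ for each vertex $v$ of $G'$. The $\mathcal{ALC}$-TBox $\mathcal T_G$ consists of the axioms $S_u\sqcap S_v\sqsubseteq\bot$ for $u\ne v$, and
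$$S_u\sqsubseteq\forall a.\bigsqcup\{S_v\mid u\xrightarrow{a}v\text{ in }G'\}\qquad\text{for all }u\text{ and all }a\in\Sigma .$$

An element of $S_v$ has *sort* $v$. We speak of spine, ruler and tip elements according to their sorts. A *step* is a path whose sorts and letters follow one subdivided edge of $G$.

**Observation 2.3.** *The following hold in every model of $\mathcal T_G$.*

1. *Every $\Sigma^*$-path from a spine element to a tip element consists of $m\ge0$ spine steps, an exit step, $n\ge0$ ruler steps and a tip step. Its label is $x^mwy^nz$.*
2. *A path whose endpoints and label match a row of the table is a single step of that kind.*

*Proof.* The sorts along such a path form a walk in $G'$ with the same label. Subdivision vertices have one incoming and one outgoing edge, so this walk comes from a walk in $G$. Item 1 follows from the shape of $G$. Item 2 follows by comparing lengths, since the four words are non-empty. ∎

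Conversely, suppose that the vertices of a graph are given sorts in $G$ so that each edge maps to an edge of $G$. Subdividing its edges yields a model of $\mathcal T_G$ whose steps are exactly the original edges. We describe our intended models in this way.

## 3. Negative results I: One nominal and an equality test

We first translate tiling problems into constraints on sets of numbers. We then express such constraints with one nominal.

The first stage is related to known hardness results for Presburger arithmetic with unary predicates [Hal91] and for equations over sets of numbers [JO12]. We need a particularly restricted format, so we give a direct proof. Coding grid points as sums of two powers goes back to Harel and Paterson [HP84].

For $P,Q\subseteq\mathbb N$, let $\overline P:=\mathbb N\setminus P$, let $P+Q$ be the set of pairwise sums, and let
$$P\ominus Q:=\{n\in\mathbb N\mid n+m\in P\text{ for some }m\in Q\}.$$

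**Definition 3.1.** A *term* is a Boolean combination of set variables and the constant $\{0\}$. An *expression* is a Boolean combination of terms and of differences $P\ominus Q$ of terms. A *difference system* is a finite set of inclusions between expressions. A *solution* assigns subsets of $\mathbb N$ to the variables so that all inclusions hold. It is *ultimately periodic* if all the assigned sets are.

For terms $P,Q,R$, the condition $P+Q\subseteq R$ is equivalent to $P\cap(\overline R\ominus Q)=\emptyset$, so we may use it in difference systems.

Let $\mathcal D=(T,H,V)$ be a tiling system. The system $\mathfrak S_{\mathcal D}$ has variables $X,Y,D_X,D_Y$ and $U_t$ for $t\in T$, and the following constraints.

- **(DAxes)** $0\in X\cap Y$, $\ 0\notin D_X\cup D_Y$, $\ X\subseteq X\ominus D_X$ and $Y\subseteq Y\ominus D_Y$.
- **(DCover)** The sets $U_t$ are pairwise disjoint, and $X+Y\subseteq\bigcup_tU_t$.
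- **(DMatch)** $U_t+D_X\subseteq\overline{U_{t'}}$ whenever $(t,t')\notin H$, and $U_t+D_Y\subseteq\overline{U_{t'}}$ whenever $(t,t')\notin V$.

For $t_*\in T$, the system $\mathfrak S_{\mathcal D,t_*}$ adds a variable $F$ and two more constraints.

- **(DNext)** $(X\ominus X)\setminus\{0\}\subseteq F$ and $F+F\subseteq\overline{D_X}$.
- **(DRec)** $\mathbb N\subseteq(X\cap U_{t_*})\ominus\mathbb N$. That is, $X\cap U_{t_*}$ is infinite.

Think of $X$ and $Y$ as the axes of a grid, and of $D_X$ and $D_Y$ as the distances between neighbouring points on them. The squares of the grid close because addition is commutative. The intended axes are given by
$$a_i:=9^i-1,\qquad b_j:=3\cdot 9^j-3 .$$

**Lemma 3.2.** *For all $i,j,i',j',l\in\mathbb N$:*

1. *if $a_i+b_j=a_{i'}+b_{j'}$, then $(i',j')=(i,j)$;*
2. *if $a_i+b_j+(a_{l+1}-a_l)=a_{i'}+b_{j'}$, then $(i',j')=(i+1,j)$;*
3. *if $a_i+b_j+(b_{l+1}-b_l)=a_{i'}+b_{j'}$, then $(i',j')=(i,j+1)$.*

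*For $k\geq2$, the same holds with the hypotheses read modulo $9^k-1$ and the conclusions read modulo $k$.*

*Proof.* The hypothesis of item 2 says that
$$9^i+9^{l+1}+3\cdot9^j=9^{i'}+9^l+3\cdot9^{j'}.$$
No power of $3$ occurs more than twice on either side, so there are no carries in base $3$. The digits at odd positions give $j=j'$. Those at even positions give $\{i,l+1\}=\{i',l\}$ as multisets. Since $l\neq l+1$, we get $i=l$ and $i'=l+1$. Item 3 is symmetric, and item 1 follows by the same comparison of digits.

In the modular version we may reduce all exponents of $9$ modulo $k$. Each side then has at most $2k$ ternary digits, with digit sum at most $3$, and so is smaller than $9^k-1$. Hence the two sides are equal. The previous argument applies because $l\not\equiv l+1\pmod k$. ∎

**Lemma 3.3.** *$\mathcal D$ has a $t_*$-recurring tiling iff $\mathfrak S_{\mathcal D,t_*}$ has a solution.*

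*Proof.* Given a $t_*$-recurring tiling $\tau$, define, with all indices ranging over $\mathbb N$,
$$X:=\{a_i\},\quad Y:=\{b_j\},\quad D_X:=\{a_{l+1}-a_l\},\quad D_Y:=\{b_{l+1}-b_l\},$$
$$U_t:=\{a_i+b_j\mid\tau(i,j)=t\},\qquad F:=\{a_i-a_h\mid h<i\}.$$
Then (DAxes) and (DRec) are immediate, and Lemma 3.2 gives (DCover) and (DMatch).

For (DNext), suppose that $a_{l+1}-a_l=8\cdot9^l$ is a sum of two members of $F$. Each summand $9^i-9^h$ is smaller than $8\cdot9^l$ and at least $8\cdot9^{i-1}$. Hence $i\le l$, and the summand is smaller than $9^l$. The sum is then smaller than $2\cdot 9^l$, a contradiction.

Conversely, take any solution. By (DAxes), $X$ is infinite and contains $0$. List it as $0=\alpha_0<\alpha_1<\cdots$. We claim that $\alpha_{i+1}-\alpha_i\in D_X$ for all $i$. Choose $d\in D_X$ with $\alpha_i+d\in X$. As $d>0$, we have $\alpha_i+d\ge\alpha_{i+1}$. A strict inequality would give
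$$d=(\alpha_{i+1}-\alpha_i)+(\alpha_i+d-\alpha_{i+1})\in F+F,$$
contrary to (DNext). This proves the claim.

By (DAxes) there are also $0=\beta_0<\beta_1<\cdots$ in $Y$ with consecutive differences in $D_Y$. Using (DCover), let $\tau(i,j)$ be the unique $t$ with $\alpha_i+\beta_j\in U_t$. This is a tiling by (DMatch), and it is $t_*$-recurring by (DRec). ∎

**Lemma 3.4.** *$\mathcal D$ has a periodic tiling iff $\mathfrak S_{\mathcal D}$ has an ultimately periodic solution.*

*Proof.* Let $\tau$ have period $k\ge2$. Take the sets from the previous proof and close them in $\mathbb N$ under congruence modulo $9^k-1$. The modulus is at least $80$ and is coprime to $3$, so it divides neither $8\cdot9^l$ nor $24\cdot9^l$. Thus (DAxes) holds. The modular version of Lemma 3.2 gives (DCover) and (DMatch).

Conversely, take a solution whose sets all have period $q$ from $n_0$ onwards. By (DAxes), choose increasing sequences $(\alpha_i)$ in $X$ and $(\beta_j)$ in $Y$ with consecutive differences in $D_X$ and $D_Y$, respectively. Define a tiling $\tau$ as before. There are $i<i'$ with $\alpha_i\ge n_0$ and $\alpha_i\equiv\alpha_{i'}\pmod q$, so $\tau(i,\cdot)=\tau(i',\cdot)$. Likewise $\tau(\cdot,j)=\tau(\cdot,j')$ for some $j<j'$. Repeating the rectangle $[i,i')\times[j,j')$ gives a periodic tiling. ∎

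For the second stage, fix an arbitrary difference system $\mathfrak S$. A *colour* is a set whose members are variables of $\mathfrak S$ or the constant $\{0\}$. It is *initial* if it contains that constant. Let $\Gamma$ be the set of colours. Assignments of sets to the variables correspond to *colourings*, that is, maps $\chi:\mathbb N\to\Gamma$ such that $\chi(n)$ is initial exactly for $n=0$. The *profile* of $n$ is
$$\mathrm{pr}_\chi(n):=\{(\chi(n+m),\chi(m))\mid m\in\mathbb N\}\subseteq\Gamma^2 .$$

Membership of $n$ in a term depends only on $\chi(n)$. Membership in a difference of terms depends only on $\mathrm{pr}_\chi(n)$. We can therefore compute a set $\Omega\subseteq\Gamma\times2^{\Gamma^2}$ such that
$$\chi\text{ solves }\mathfrak S\iff(\chi(n),\mathrm{pr}_\chi(n))\in\Omega\text{ for all }n.\tag{1}$$

The next lemma packs all profiles into a *single* difference of two sets, which is why one nominal will suffice. Identify $\Gamma$ with $\mathbb Z_p$ and put $M:=p^2$. For maps $\alpha,\beta:\mathbb N\to\Gamma$, define
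$$\mathrm{Ex}(\alpha):=\{Mn+p\,\alpha(n)+p-1\mid n\in\mathbb N\},\qquad \mathrm{Tp}(\beta):=\{Mm+p-1-\beta(m)\mid m\in\mathbb N\}.$$

**Lemma 3.5.** *Let $n\in\mathbb N$ and $f,g\in\Gamma$. Then $Mn+pf+g\in\mathrm{Ex}(\alpha)\ominus\mathrm{Tp}(\beta)$ iff $(f,g)=(\alpha(n+m),\beta(m))$ for some $m$.*

*Proof.* The membership holds iff there are $m,n'$ with
$$Mn+pf+g+Mm+p-1-\beta(m)=Mn'+p\,\alpha(n')+p-1 .$$
This rearranges to $p^2(n+m)+pf+g=p^2n'+p\,\alpha(n')+\beta(m)$. Since colours are digits in base $p$, it is equivalent to $n'=n+m$, $f=\alpha(n')$ and $g=\beta(m)$. ∎

Now let $L$ test equality with words $x,w,y,z$. The blueprint $G$ has spine vertices $(c,\Pi,i)$ for $(c,\Pi)\in\Omega$ and $i\in\mathbb Z_M$, ruler vertices $(c,i)$ for $c\in\Gamma$ and $i\in\mathbb Z_M$, and one tip vertex, whose concept name is $B$. Its edges are as follows.

- Spine edges lead from $(c,\Pi,i)$ to $(c,\Pi,i+1)$ for $i<M-1$, and from $(c,\Pi,M-1)$ to every $(c',\Pi',0)$ with $c'$ not initial.
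- Ruler edges lead from $(c,i)$ to $(c,i+1)$ for $i<M-1$, and from $(c,M-1)$ to every $(c',0)$.
- Exit edges lead from $(c,\Pi,pc+p-1)$ to every $(c',0)$.
- Tip edges lead from $(c,p-1-c)$ to the tip vertex.

Let $\mathrm{Spine}$ and $\mathrm{Ruler}$ be the disjunctions of the names $S_v$ over the spine and ruler vertices, respectively. The $\mathcal{ALC}$-TBox $\mathcal T_{\mathfrak S}$ extends $\mathcal T_G$ with all instances of the following axioms.

- **(TRoot)** $\mathrm{Root}\sqsubseteq\bigsqcup S_{(c,\Pi,0)}$, where $(c,\Pi)$ ranges over the members of $\Omega$ with $c$ initial and $\Pi\subseteq\{(f,f)\mid f\in\Gamma\}$.
- **(TStep)** $\mathrm{Spine}\sqsubseteq\exists x.\mathrm{Spine}$ and $\mathrm{Ruler}\sqsubseteq\exists y.\mathrm{Ruler}$.
- **(TExit)** $S_{(c,\Pi,pc+p-1)}\sqsubseteq\exists w.\mathrm{Ruler}$ and $\mathrm{Spine}\sqsubseteq\forall w.(\mathrm{Ruler}\to O)$.
- **(TTip)** $S_{(c,p-1-c)}\sqsubseteq\exists z.B$.
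- **(TProbe)** $S_{(c,\Pi,pf+g)}\sqsubseteq A$ if $(f,g)\in\Pi$, and $S_{(c,\Pi,pf+g)}\sqsubseteq\neg A$ if $(f,g)\in\Gamma^2\setminus\Pi$.

Here $O$ and $A$ are concept names. The nominal and the language $L$ enter only through two fixed axioms:
$$\mathcal F_L:=\{\,O\sqsubseteq\{o\},\ \ A\equiv\exists L.B\,\}.$$

**Lemma 3.6.** *If $\mathfrak S$ has a solution, then $\mathrm{Root}$ is satisfiable w.r.t. $\mathcal T_{\mathfrak S}\cup\mathcal F_L$. If the solution is ultimately periodic, the model can be chosen finite.*

*Proof.* Let $\chi$ be a solution. Take elements $d_k,e_k$ for $k\in\mathbb N$ and one tip element. For $i\in\mathbb Z_M$, give $d_{Mn+i}$ the sort $(\chi(n),\mathrm{pr}_\chi(n),i)$, which exists by (1), and give $e_{Mn+i}$ the sort $(\chi(n),i)$.

Add spine steps $d_k\to d_{k+1}$ and ruler steps $e_k\to e_{k+1}$. Add an exit step $d_k\to e_0$ for each $k\in\mathrm{Ex}(\chi)$, and a tip step from $e_k$ for each $k\in\mathrm{Tp}(\chi)$. Interpret $\mathrm{Root}$ as $\{d_0\}$, $o$ as $e_0$, $O$ as $\{e_0\}$, and $A$ as the extension of $\exists L.B$.

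All axioms other than (TProbe) hold by construction and Observation 2.3. Since $L$ tests equality, $d_k$ is in $A$ iff $k\in\mathrm{Ex}(\chi)\ominus\mathrm{Tp}(\chi)$. Lemma 3.5 now gives (TProbe).

If $\chi$ has period $q$ from $n_0\ge1$ onwards, then so does $\mathrm{pr}_\chi$. Before subdividing edges, identify $d_k$ with $d_{k+Mq}$ and $e_k$ with $e_{k+Mq}$ for all $k\ge Mn_0$. This respects sorts and does not change the set of labels of paths from any $d_k$ to the tip. The same verification therefore yields a finite model. ∎

An arbitrary model may branch, and different branches could in principle carry different colourings. The nominal prevents this, because all branches are compared with the same rulers.

**Lemma 3.7.** *If $\mathrm{Root}$ is satisfiable w.r.t. $\mathcal T_{\mathfrak S}\cup\mathcal F_L$, then $\mathfrak S$ has a solution. If it is finitely satisfiable, then $\mathfrak S$ has an ultimately periodic solution.*

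*Proof.* Fix a model $\mathcal I$ and $d_0\in\mathrm{Root}^{\mathcal I}$. A *spine ray* is an infinite sequence $d_0,d_1,\dots$ linked by spine steps. A *ruler ray* is an infinite sequence $e_0,e_1,\dots$ linked by ruler steps, with $e_0=o^{\mathcal I}$. By (TStep), finite sequences of either kind extend to rays.

Spine rays exist by (TRoot). On any of them, $d_{Mn+i}$ has a sort of the form $(\alpha(n),\Pi_n,i)$, where $\alpha$ is a colouring. By (TExit) and $O\sqsubseteq\{o\}$, an exit step leaves $d_k$ exactly when $k\in\mathrm{Ex}(\alpha)$, and every exit step ends in $o^{\mathcal I}$.

Hence $o^{\mathcal I}$ has a sort $(c,0)$, and ruler rays exist. On any of them, $e_{Mm+i}$ has a sort of the form $(\beta(m),i)$. By (TTip), a tip step leaves $e_k$ exactly when $k\in\mathrm{Tp}(\beta)$. We say that the two rays *carry* $\alpha$ and $\beta$. Since $x^lwy^lz\in L$ for every $l$, any spine ray and any ruler ray satisfy
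$$k\in\mathrm{Ex}(\alpha)\ominus\mathrm{Tp}(\beta)\implies d_k\in A^{\mathcal I}.\tag{2}$$

Combining (2), Lemma 3.5 for $n=0$, and (TProbe), we get $(\alpha(m),\beta(m))\in\Pi_0$ for all $m$. By (TRoot), this means $\alpha=\beta$. The two rays were arbitrary, so all rays of both kinds carry one colouring $\chi$.

Fix a spine ray and suppose that $d_k\in A^{\mathcal I}$. Some path from $d_k$ to $B$ spells a word of $L$. By Observation 2.3 it consists of $l$ spine steps, an exit step, $l'$ ruler steps and a tip step. As $L$ tests equality, $l=l'$. Extend $d_0,\dots,d_k$, followed by these spine steps, to a spine ray, and extend the ruler steps to a ruler ray. Both rays carry $\chi$, so $k+l\in\mathrm{Ex}(\chi)$ and $l\in\mathrm{Tp}(\chi)$. Together with (2), this shows that
$$d_k\in A^{\mathcal I}\iff k\in\mathrm{Ex}(\chi)\ominus\mathrm{Tp}(\chi).$$
Lemma 3.5 and (TProbe) now yield $\Pi_n=\mathrm{pr}_\chi(n)$ for all $n$. Since $(\chi(n),\Pi_n)\in\Omega$, the colouring $\chi$ is a solution by (1).

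If $\mathcal I$ is finite, select one outgoing spine step at each spine element. The ray that follows the selected steps is ultimately periodic, and hence so is $\chi$. ∎

Lemmas 3.3, 3.4, 3.6 and 3.7 give the general form of our lower bound.

**Theorem 3.8.** *Let $L$ be any language that tests equality. Given an $\mathcal{ALC}$-TBox $\mathcal T$, it is $\Sigma^1_1$-hard to decide whether $\mathrm{Root}$ is satisfiable w.r.t. $\mathcal T\cup\{O\sqsubseteq\{o\},\,A\equiv\exists L.B\}$. The finite version of this problem is $\Sigma^0_1$-hard.*

To obtain the main theorem, we remove the TBox at the price of a single star.

**Theorem 3.9.** *For both $\mathcal{ALCO}_{\mathsf{reg}}[r^\#s^\#]$ and $\mathcal{ALCO}_{\mathsf{vpl}}$, concept satisfiability is $\Sigma^1_1$-complete and finite concept satisfiability is $\Sigma^0_1$-complete. The lower bounds hold for concepts that use only the languages $r$, $s$, $r^*$ and $r^\#s^\#$, with one occurrence of $r^*$ and one occurrence of a nominal.*

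*Proof.* The upper bounds follow from Lemma 2.2. For the lower bounds, take $L=r^\#s^\#$, $x=w=r$, $y=z=s$ and $\mathcal T:=\mathcal T_{\mathfrak S}\cup\mathcal F_L$. The concept
$$C:=\mathrm{Root}\sqcap\forall r^*.\forall r^\#s^\#.C_{\mathcal T}$$
has the required form and is implied by $\mathrm{Root}\sqcap\forall(r+s)^*.C_{\mathcal T}$. By Observation 2.1, it suffices to prove the converse implication.

Let $d\in C^{\mathcal I}$, and let $R$ be the set of elements $r^*$-reachable from $d$. All of them satisfy $C_{\mathcal T}$, since $r^\#s^\#$ contains the empty word. Consequently, each member of $R$ is either a spine element with no $s$-successor, or the ruler element $o^{\mathcal I}$.

Moreover, $R$ contains an infinite $r$-path that has an $r$-edge to $o^{\mathcal I}$ at infinitely many positions. So for every $k$, some member of $R$ $r^k$-reaches $o^{\mathcal I}$. It follows that every element $s^*$-reachable from $o^{\mathcal I}$ satisfies $C_{\mathcal T}$. By $\mathcal T_G$, these are ruler or tip elements and have no $r$-successors. We have thus covered every element that is $(r+s)^*$-reachable from $d$. ∎

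## 4. Negative results II: Order tests and deterministic context-free languages

If $L$ tests order, a ruler reveals only the largest distance at which it has a tip, so it cannot store a set as in Section 3. We show that five rulers still suffice for undecidability.

We encode counter values as offsets between recurring marks, an idea familiar from parametric timed automata [AHV93]. Because models branch, our simulation may increase counters by mistake. We detect this with a conserved sum, as is done for lossy counter machines [May03].

A *two-counter machine* is a finite set of instructions with a successor relation. For each $i\in\{1,2\}$, an instruction $\iota$ requires counter $i$ either to be zero or to be positive, and then adds $\delta_i(\iota)\in\{-1,0,1\}$ to it. It subtracts only from counters required to be positive. Two distinct instructions, $\mathsf{start}$ and $\mathsf{halt}$, require both counters to be zero. The former has no predecessor and the latter has no successor.

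A *run* is a sequence of successive instructions from $\mathsf{start}$ to $\mathsf{halt}$ that meets all requirements when begun with zero counters. The existence of a run is undecidable [Min67], since any machine can be made to empty its counters before halting. We add three auxiliary updates:
$$\delta_0(\iota):=0,\qquad\delta_3(\iota):=-\delta_1(\iota)-\delta_2(\iota),\qquad\delta_4(\iota):=1 .$$

Let $L$ test order with words $x,w,y,z$. The blueprint $G$ has one spine vertex, with a loop. For each $i\in\mathbb Z_5$ it has a ruler vertex with a loop, an exit edge into that vertex, and a tip edge from it to its own tip vertex. Call the corresponding concept names $\mathrm{Spine}$, $\mathrm{Ruler}_i$ and $B_i$. We abbreviate
$$E_i:=\exists w.\mathrm{Ruler}_i,\quad A_i:=\exists L.B_i,\quad\Diamond C:=\exists x.(\mathrm{Spine}\sqcap C),\quad\Box C:=\neg\Diamond\neg C .$$

For a machine $\mathcal M$, the TBox $\mathcal T_{\mathcal M}$ extends $\mathcal T_G$ with the axioms below. Here $K$, $W_1,\dots,W_4$ and $C_\iota$ are fresh concept names, and $\iota$ ranges over the instructions.

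- **(MNom)** $\mathrm{Spine}\sqsubseteq\forall w.(\mathrm{Ruler}_i\to\{o_i\})$ for $i\in\mathbb Z_5$.
- **(MRoot)** $\mathrm{Root}\sqsubseteq\mathrm{Spine}\sqcap\Diamond(C_{\mathsf{start}}\sqcap E_0)$.
- **(MCalib)** $\mathrm{Root}\sqsubseteq\Diamond\big(K\sqcap\neg A_0\sqcap\Diamond(A_1\sqcap\dots\sqcap A_4)\big)$, and $K\sqsubseteq\Box K\sqcap(E_i\to E_0)$ for $1\le i\le4$.
- **(MRound)** $C_\iota\sqcap E_0\sqsubseteq\Diamond^3A_0$ and $C_\iota\sqsubseteq\Box(E_0\sqcup C_\iota)$.
- **(MMark)** $C_\iota\sqcap E_0\sqsubseteq W_i$ and $W_i\sqcap\neg E_i\sqsubseteq\Box(W_i\sqcap\neg E_0)$ for $1\le i\le4$.
- **(MFar)** $C_\iota\sqcap E_i\sqsubseteq\Box^j\neg A_i$ for $i\in\mathbb Z_5$ and $1\le j\le2+\delta_i(\iota)$.
- **(MTest)** For $i\in\{1,2\}$: $C_\iota\sqcap E_0\sqsubseteq E_i$ if $\iota$ requires counter $i$ to be zero, and $C_\iota\sqcap E_0\sqsubseteq\neg E_i$ otherwise.
- **(MNext)** $C_\iota\sqsubseteq\Box\big(E_0\to\bigsqcup\{C_{\iota'}\mid\iota'\text{ is a successor of }\iota\}\big)$ for $\iota\ne\mathsf{halt}$.
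- **(MBudget)** $C_{\mathsf{start}}\sqcap E_3\sqsubseteq\Box E_0$.

In a model of $\mathcal T_G$ and (MNom), let $N_i$ be the supremum of all $n$ such that $o_i^{\mathcal I}$ reaches $B_i$ by $n$ ruler steps and a tip step. Put $N_i:=-1$ if there is no such $n$. Observation 2.3 and the choice of $L$ give the following.

**Observation 4.1.** *A spine element is in $A_i$ iff it reaches an element of $E_i$ by $m$ spine steps, for some natural number $m\le N_i$.*

**Lemma 4.2.** *If $\mathcal M$ has a run, then $\mathrm{Root}$ is finitely satisfiable w.r.t. $\mathcal T_{\mathcal M}$.*

*Proof.* Let $\iota_0,\dots,\iota_\ell$ be a run, with counter values $c_1(k),c_2(k)$ just before $\iota_k$. Choose $R\ge3$ larger than $\ell$ and than every $c_1(k)+c_2(k)$. Put
$$c_0(k):=0,\qquad c_3(k):=R-1-c_1(k)-c_2(k),\qquad c_4(k):=k .$$
All values $c_i(k)$ lie in $\mathbb Z_R$, and $c_i(k+1)=c_i(k)+\delta_i(\iota_k)$ for $k<\ell$.

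Give each $o_i$ its own path of $R-3$ ruler steps followed by a tip step, so that $N_i=R-3$. Add a root element with spine steps to the first elements of two disjoint spine paths.

The first path has $R-2$ steps and lies in $K$. Only its last element has exits, one to each $o_i$. This satisfies (MCalib).

The second path has positions $0,\dots,(\ell+1)R$. For $k\le\ell$, put the positions $kR,\dots,kR+R-1$ into $C_{\iota_k}$, and give position $kR+c_i(k)$ an exit to $o_i$. For $i\geq 1$, put the positions $kR,\dots,kR+c_i(k)$ into $W_i$. Finally, give the last position an exit to $o_0$.

Consider the exit to $o_i$ at position $kR+c_i(k)$. The next exit to $o_i$, if there is one, comes $R+\delta_i(\iota_k)$ steps later. After $j\le2+\delta_i(\iota_k)$ steps, it is still at least $R-2>N_i$ steps away. This gives (MFar). Three steps after position $kR$, an exit to $o_0$ is $N_0$ steps away, which gives the first axiom of (MRound). The remaining axioms follow directly from the labelling. ∎

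**Lemma 4.3.** *If $\mathrm{Root}$ is satisfiable w.r.t. $\mathcal T_{\mathcal M}$, then $\mathcal M$ has a run.*

*Proof.* Fix a model with non-empty $\mathrm{Root}$. All paths below consist of spine steps.

We first compare the rulers. By (MCalib), some $d$ in $K\sqcap\neg A_0$ has a successor in $A_1\sqcap\dots\sqcap A_4$. For each $i\ge1$, that successor reaches an element of $E_i$ in $m_i\le N_i$ steps. The element reached is in $K$, and hence in $E_0$. As $d$ is not in $A_0$, we have $m_i+1>N_0$. So $N_0$ is finite and $N_0\le N_i$. Also $N_0\ge0$, because $A_0$ contains a spine element by (MRoot) and (MRound). Put $R:=N_0+3$.

Next we claim:

$(\ast)$ If a path of length $t\ge1$ leads from an element of $C_\iota\sqcap E_i$ to an element of $E_i$, then $t\ge R+\delta_i(\iota)$.

Otherwise $t\le N_0+2+\delta_i(\iota)$. For $j:=\min(t,2+\delta_i(\iota))$ we then have $j\ge1$ and $t-j\le N_0\le N_i$. So the element reached after $j$ steps is in $A_i$, contrary to (MFar).

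Now take any spine element in $C_\iota\sqcap E_0$. By (MRound), it reaches $E_0$ by a path of length between $3$ and $R$. By $(\ast)$, the length is exactly $R$ and no inner element is in $E_0$. Call such a path a *round*. Its elements at offsets $0,\dots,R-1$ are in $C_\iota$, by (MRound). For each $i\ge1$, at least one of them is in $E_i$, by (MMark). Unless $\iota=\mathsf{halt}$, (MNext) lets us start a new round at its last element, for a successor of $\iota$.

Starting from (MRoot), we obtain consecutive rounds with instructions $\iota_0=\mathsf{start},\iota_1,\dots$. Let $c_i(k)\in\mathbb Z_R$ be the first offset in round $k$ at which $E_i$ holds. By $(\ast)$,
$$c_i(k+1)\ge c_i(k)+\delta_i(\iota_k).\tag{3}$$
For $i=4$, this shows that there are at most $R$ rounds. So the sequence ends with some $\iota_\ell=\mathsf{halt}$.

By (MTest), $c_1$ and $c_2$ vanish in rounds $0$ and $\ell$. By (MBudget), $c_3(0)=R-1\ge c_3(\ell)$. Hence $c_1+c_2+c_3$ is no larger in round $\ell$ than in round $0$. Sum (3) over $i\in\{1,2,3\}$ and $k<\ell$. Since $\delta_1+\delta_2+\delta_3=0$, each of the summed inequalities must be an equality.

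Thus $c_1$ and $c_2$ are updated exactly as the machine prescribes. They meet its requirements by (MTest), so $\iota_0,\dots,\iota_\ell$ is a run. ∎

Nominals occur only positively in $C_{\mathcal T_{\mathcal M}}$, so Observation 2.1 applies.

**Theorem 4.4.** *If $L$ tests order, then concept satisfiability and finite concept satisfiability for $\mathcal{ALCO}_{\mathsf{reg}}[L]$ are undecidable, already with five nominals.*

The *left quotient* of $L$ by a word $v$ is $v^{-1}L:=\{u\mid vu\in L\}$. We use the following result of Jančar and Šíma [JŠ21, Lemma 5 and the paragraph after it, in the arXiv version].

> For every non-regular deterministic context-free $L\subseteq\Sigma^*$ there are $v\in\Sigma^*$, words $x,w,y,z\in\Sigma^+$, a language $L'\in\{L,\Sigma^*\setminus L\}$ and a relation ${\bowtie}\in\{=,\le\}$ such that, for all $m,n\in\mathbb N$, we have $vx^mwy^nz\in L'$ iff $m\bowtie n$.

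Our two reductions cover these two cases.

**Theorem 4.5.** *Let $\Sigma$ be a finite set of role names. Let $\mathbb C$ be a class of deterministic context-free languages over $\Sigma$ that is closed under complement and under left quotients by words. Then exactly one of the following holds.*

1. *All members of $\mathbb C$ are regular, and concept satisfiability for $\mathcal{ALCO}_{\mathsf{reg}}[L]$ is decidable for every $L\in\mathbb C$.*
2. *For some $L\in\mathbb C$, concept satisfiability for $\mathcal{ALCO}_{\mathsf{reg}}[L]$ is undecidable with five nominals.*

*If $\mathbb C$ is also closed under intersection, then in case 2 one can choose $L$ so that the problem is $\Sigma^1_1$-complete with one nominal.*

*Proof.* If all members are regular, decidability follows from [CEO09]. Otherwise, the quoted result and the closure assumptions provide an $L\in\mathbb C$ that tests equality or order. If it tests equality, apply Theorem 3.8 and Observation 2.1. If it tests order, apply Theorem 4.4.

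For the last claim, suppose that $L$ tests order with words $x,w,y,z$. The language $L\setminus x^{-1}L$ belongs to $\mathbb C$, and it contains $x^mwy^nz$ iff $m\le n<m+1$. So it tests equality. In either case, Theorem 3.8, Observation 2.1 and Lemma 2.2 give $\Sigma^1_1$-completeness. ∎

## 5. A positive result: Removing the last star

We now show that the occurrence of $r^*$ in Theorem 3.9 is necessary for the undecidability of concept satisfiability. The reason is that a concept without it cannot inspect the middle of a long $r$-path.

Fix an $\mathcal{ALCO}[r^\#s^\#]$-concept $C$ whose restrictions are nested to depth at most $k$, where $k\ge1$. An element is *named* if it interprets an individual name occurring in $C$. An interpretation is *shallow* if every $r$-path consisting of unnamed elements has at most $k+1$ edges.

**Lemma 5.1.** *If $C$ is satisfiable, then it has a shallow model.*

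*Proof.* Let $\mathcal I$ be a model of $C$. We build an interpretation $\mathcal J$. Its *proper* elements are the pairs $(e,h)$ with $e\in\Delta^{\mathcal I}$ and *level* $0\le h\le k$, where $h=0$ if $e$ is named. The pair $(e,h)$ has the same concept names as $e$, and each individual name $a$ denotes $(a^{\mathcal I},0)$. There are three kinds of edges.

- If $(e,e')\in t^{\mathcal I}$ for a role name $t\neq r$, add a $t$-edge from every $(e,h)$ to $(e',0)$.
- If $(e,e')\in r^{\mathcal I}$, add an $r$-edge from every $(e,h)$ with $h<k$. It leads to $(e',0)$ if $e'$ is named, and to $(e',h+1)$ otherwise.
- If an unnamed $e$ $r^ns^n$-reaches $e'$ for some $n\ge1$, add a fresh *shortcut* element $u$ with edges $(e,k)\xrightarrow{r}u\xrightarrow{s}(e',0)$.

Give shortcuts level $k+1$. Every $r$-edge into an unnamed element increases the level, so $\mathcal J$ is shallow.

Let $L_+:=\{r^ns^n\mid n\ge1\}$. We claim that $(e,h)$ $L_+$-reaches exactly the elements $(e',0)$ such that $e$ $L_+$-reaches $e'$ in $\mathcal I$.

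An $L_+$-path from $(e,h)$ ends at level $0$, and a shortcut can occur only as its midpoint. Dropping the levels and expanding that shortcut gives an $L_+$-path in $\mathcal I$. Conversely, lift an $L_+$-path of $\mathcal I$ edge by edge. If we reach level $k$ with $j\ge1$ $r$-edges remaining, we replace the central part $r^js^j$ by a shortcut and then lift the remaining $s$-edges. This proves the claim.

By structural induction, $(e,h)$ and $e$ agree on every subconcept of $C$ of depth at most $k-h$. Nominals are preserved because named elements have only one copy. For $\exists r.D$ we have $h<k$, and the $r$-successors of $(e,h)$ are copies, of level at most $h+1$, of exactly the $r$-successors of $e$. For other role names the successors are the corresponding copies of level $0$. For $\exists r^\#s^\#.D$, the empty word stays at $(e,h)$ and the claim handles all other words. Hence $\mathcal J$ is a model of $C$. ∎

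**Theorem 5.2.** *Concept satisfiability for $\mathcal{ALCO}[r^\#s^\#]$, without a TBox, is decidable.*

*Proof.* Below, $a$ and $b$ range over the individual names in $C$. The *table* of an interpretation $\mathcal I$ is the set of triples $(a,j,b)$ such that $0\le j\le k+3$ and $a^{\mathcal I}$ $r^j$-reaches $b^{\mathcal I}$. There are finitely many candidate tables $\Theta$.

View $\Theta$ as a weighted graph, and let $\Theta_{a,b}$ be the set of total weights of walks from $a$ to $b$. The language $\{s^n\mid n\in\Theta_{a,b}\}$ is effectively regular: replace each edge of weight $j$ by a path spelling $s^j$. With fresh concept names $N_a$, define the regular language
$$L_\Theta:=\{r^ns^n\mid n\le k+1\}\ \cup\bigcup_{a,b}\ \bigcup_{i,j\le k+3}r^i\cdot N_a?\cdot r^*\cdot N_b?\cdot r^j\cdot\{s^{i+n+j}\mid n\in\Theta_{a,b}\}.$$

Consider a shallow interpretation with table $\Theta$ that satisfies $N_a\equiv\{a\}$ for all $a$. Cutting an $r$-path at its named elements gives pieces with at most $k+3$ edges. Hence $\Theta_{a,b}$ is exactly the set of lengths of $r$-paths from $a^{\mathcal I}$ to $b^{\mathcal I}$.

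It follows that $r^\#s^\#$ and $L_\Theta$ define the same reachability relation there. Indeed, if the $r$-part of an $r^ns^n$-path has no named element, then $n\le k+1$. Otherwise, cutting it at its first and last named elements gives a word of the second form. Conversely, in a path of the second form we can replace the $r^*$-part by an $r$-path of length $n$ with the same endpoints.

An $\mathcal{ALCO}$-TBox $\mathcal T_\Theta$ can express shallowness, the table $\Theta$ and the equivalences $N_a\equiv\{a\}$, since these conditions concern paths of bounded length. Let $C_\Theta$ be $C$ with $L_\Theta$ in place of $r^\#s^\#$. By Lemma 5.1, $C$ is satisfiable iff $C_\Theta$ is satisfiable w.r.t. $\mathcal T_\Theta$ for some $\Theta$. These are finitely many instances of a decidable problem for $\mathcal{ALCO}_{\mathsf{reg}}$ [CEO09]. ∎

By Theorem 3.8, the absence of a TBox is essential here.

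## 6. Conclusions

One occurrence of a nominal takes PDL with $r^\#s^\#$ from decidable to $\Sigma^1_1$-complete. For concept satisfiability, one star is both necessary and sufficient for this to happen. With five nominals, undecidability extends to every class of deterministic context-free languages over role names that contains a non-regular language and is closed under complement and left quotients. Our proofs leave the following questions open.

- How many nominals are needed for undecidability with $\{r^ms^n\mid m<n\}$, and what is the exact degree of that problem? Theorem 4.4 uses five and gives only $\Sigma^0_1$-hardness.
- Can closure under complement be dropped from Theorem 4.5? The basic cases are $\{r^ms^n\mid m>n\}$ and $\{r^ms^n\mid m\ne n\}$.
- Does an analogue of Theorem 4.5 hold for nondeterministic context-free languages and their complements? The lemma of Jančar and Šíma is proved only for deterministic ones.
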